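\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CMH}{\theta^{(\mathrm{CMH})}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Using Ties Between Shifts to Simplify the Variance Analysis of CMinHash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CMinHash estimates the Jaccard similarity from circulant shifts of one permutation. Kang, Hood and Wong recently gave two approximations to its variance, one for sparse sets and one for dense sets. However, their proof needs nine pair counts, a five-case probability calculation, and separate expansions for the two regimes. We give a short proof based on one event: that two shifts assign the same hash value to the union of the sets. The proof yields a single variance formula with remainder $O(D^{-2})$ at every density, where $D$ is the size of the universe, and both known approximations follow from it. We also use it to recover the variances of the circulant Minner estimators.
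\end{abstract}

\section{Introduction}\label{sec1}

Let $\cS_1,\cS_2$ be subsets of a universe $\Omega$ of size $D$, which we identify with the integers modulo $D$. Write $a=|\cS_1\cap\cS_2|$ and $f=|\cS_1\cup\cS_2|$, so that the Jaccard similarity of the sets is $J=a/f$. For large $D$, it is usual to estimate $J$ from $K$ hash values of each set, where $1\le K\le D$. The work relevant to us falls into two categories.

{\bf Hashing schemes and estimators:} {\it MinHash} \cite{broder} hashes a set to its minimum under a random permutation. {\it SuperMinHash} \cite{ertl} lowers the variance by making the hash values dependent, and {\it CMinHash} \cite{lili} does so by shifting one permutation. The {\it Minner estimator} \cite{ahle} treats the asymmetric problem in which only one set is hashed.

{\bf Variance analysis for dependent hashes:} Ertl \cite{ertl} computes the SuperMinHash variance by integration. Li and Li \cite{lili} express the CMinHash variance as a constrained combinatorial sum. Kang, Hood and Wong \cite{khw} show that this sum is not correct in general, since the covariance of two shifts depends on their distance, and they prove explicit approximations instead.

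This paper is in the second category. We give a simpler proof of the main theorem of \cite{khw} (their Theorem 2), and strengthen it.

\subsection{Related Work}

Let $\pi:\Omega\to\{1,\ldots,D\}$ be a uniformly random bijection. As in \cite{khw}, we read $\pi$ as a {\it draw order}, so that position $i$ is drawn at time $\pi(i)$.

\begin{theorem}[Broder \cite{broder}]\label{broder}
For nonempty $\mathcal A,\mathcal B\subseteq\Omega$, we have $\PP(\min\pi(\mathcal A)=\min\pi(\mathcal B))=|\mathcal A\cap\mathcal B|/|\mathcal A\cup\mathcal B|$.
\end{theorem}

Indeed, the first element drawn from $\mathcal A\cup\mathcal B$ is uniform, and the minima agree exactly when it lies in $\mathcal A\cap\mathcal B$. Thus $K$ independent permutations estimate $J$ with variance $J(1-J)/K$.

CMinHash$(\sigma,\pi)$ first shuffles $\Omega$ by a uniform permutation $\sigma$ independent of $\pi$, and then uses the shifts $\pi_{\rightarrow t}(i)=\pi(i-t)$. Its hash values, collision indicators and estimator are
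\begin{align*}
h_t(\cS)=\min\pi_{\rightarrow t}(\sigma(\cS)),\qquad
\one_t=\one\{h_t(\cS_1)=h_t(\cS_2)\},\qquad
\CMH=\frac1K\sum_{t=1}^K\one_t .
\end{align*}

The only earlier proof we know of the two variance approximations is the one in \cite{khw}, and it has three stages. It sorts pairs of positions into nine types, and adds five probabilities to obtain Li and Li's formula for $\E_\pi(\one_s\one_t)$. It then conditions on the shuffled union and averages over $\sigma$, which gives an exact covariance identity. Finally, it computes two exact second moments and carries out three expansions, two for sparse sets and one for dense sets.

We keep from \cite{khw} the conditioning on the union, the overlap count called $X$ below, and the idea of expanding a ratio near its mean. The special role of the distance $D/2$ is also their observation. Our other tool, conditioning one term of a sum of indicators to equal one, is the standard construction of {\it size biasing} \cite{agk}.

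\subsection{Our Contributions And Paper Organization}

{\bf Contribution One:} We obtain the exact covariance {\bf by symmetry}, according to whether or not two shifts tie (Lemma~\ref{covLemma}). The identity is equivalent to the one in Appendix A.4 of \cite{khw}, but the nine types and the formula for $\E_\pi(\one_s\one_t)$ are no longer needed.

{\bf Contribution Two:} We estimate the probability of a tie with {\bf one expansion for all densities and all distances} (Lemma~\ref{tieLemma}), without computing any second moment exactly. This gives one variance formula with remainder $O(D^{-2})$, which implies both formulas in Theorem 2 of \cite{khw}.

{\bf Contribution Three:} As a supplement, we recover the results of \cite{khw} on the Minner estimators. For counts, we avoid their Taylor expansion in four variables and its evaluation by computer.

Section~\ref{sec2} states the two lemmas and the main theorem, and Appendix~\ref{appA} contains their complete proofs. Section~\ref{sec3} and Appendix~\ref{appB} treat the Minner estimators, and are not used for the main theorem. Section~\ref{sec4} concludes.

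\section{The CMinHash Covariance in Detail}\label{sec2}

Fix $1\le s<t\le K$ and put $\Delta=t-s$. Throughout, $e=2$ if $\Delta=D/2$, and $e=1$ otherwise.

\begin{definition}
Let $U=\sigma(\cS_1\cup\cS_2)$ and $h_t=\min\pi_{\rightarrow t}(U)$. The {\bf winner} $w_t$ is the element of $U$ at which this minimum is attained. The shifts $s$ and $t$ {\bf tie} if $h_s=h_t$.
\end{definition}

\begin{figure}[h]
\[
\begin{array}{c|cccccccc}
\text{\bf Position} & 0&1&2&3&4&5&6&7\\ \hline
U & \circ&\bullet&\bullet&\circ&\circ&\bullet&\circ&\circ\\
\pi_{\rightarrow 1} & 5&\boxed{2}&7&4&8&3&1&6\\
\pi_{\rightarrow 2} & 6&5&\boxed{2}&7&4&8&3&1\\
\pi_{\rightarrow 3} & 1&6&5&2&7&\boxed{4}&8&3
\end{array}
\]
\caption{An example with $D=8$ and $f=3$, where each $h_t$ is boxed. Shifts 1 and 2 tie, which forces their winners to differ. Shift 3 ties with neither.}\label{fig1}
\end{figure}

The hashes of $\cS_1$ and $\cS_2$ collide exactly when the winner comes from their intersection. If two shifts tie, their winners must differ (see Figure~\ref{fig1}), and they behave like two draws from the union {\it without replacement}. Otherwise one shift finds its winner while the other has seen nothing of $U$, and the winners behave like two draws {\it with replacement}. Hence only ties contribute to the covariance.

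\begin{lemma}\label{covLemma}
For $f\ge2$, we have $\displaystyle \Cov(\one_s,\one_t)=-J(1-J)\,\frac{\PP(h_s=h_t)}{f-1}$.
\end{lemma}

A tie is itself a MinHash collision, between two translates of $U$. We can therefore estimate its probability from Theorem~\ref{broder}.

\begin{lemma}\label{tieLemma}
For $2\le f\le D$, with an absolute implied constant,
\begin{align*}
\frac{\PP(h_s=h_t)}{f-1}=\frac{2f}{(2f-e)(2D-f)}+O(D^{-2}).
\end{align*}
\end{lemma}

We prove the lemmas in Appendices~\ref{appA1} and~\ref{appA2}. To add up the covariances, we use the following quantity.

\begin{definition}[Definition 3 in \cite{khw}]
Put $\lambda=\lambda_{D,K}=\max\{2K-D,0\}/K$ if $D$ is even, and $\lambda=0$ if $D$ is odd.
\end{definition}

\begin{theorem}\label{main}
Let $0<a<f\le D$ and $1\le K\le D$, and put
\begin{align*}
A=f\left\{\frac{K-1-\lambda}{2f-1}+\frac{\lambda}{2(f-1)}\right\}.
\end{align*}
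Then, with absolute implied constants,
\begin{align}
\Var\big(\CMH\big)&=\frac{J(1-J)}{K}\left(1-\frac{2A}{2D-f}\right)+O\left(\frac1{D^2}\right) \label{uniform}\\
&=\frac{J(1-J)}{K}\left(1-\frac{A}{D-1}\right)+O\left(\frac f{D^2}\right) \label{sparse}\\
&=\frac{J(1-J)}{K}\left(1-\frac{K-1}{2D-f-1}\right)+O\left(\frac1{fD}\right). \label{dense}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA3}.
\end{proof}

Theorem 2 of \cite{khw} consists of \eqref{sparse} when $f/D\to0$, and of \eqref{dense} when $f/D$ is bounded away from zero, where the remainder is $O(D^{-2})$. Formula \eqref{uniform} is more accurate between these extremes. For example, when $f$ is of order $\sqrt D$, it reduces the remainder from $O(D^{-3/2})$ to $O(D^{-2})$. In the excluded cases $a=0$ and $a=f$, the estimator is constant.

As a check, take $(D,K,f,a)=(4,3,2,1)$. Then $A=14/9$, and the main term of \eqref{uniform} is $13/324$. This is the exact variance found by enumeration in Appendix A.2 of \cite{khw}.

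\section{Applying the Covariance Formula To Asymmetric Hashing}\label{sec3}

We now turn to the two Minner statistics studied in \cite{khw}. Each is defined by disjoint nonempty sets $\cS_+,\cS_-\subseteq\Omega$. We write $n=|\cS_+|$ and $m=|\cS_-|$ for the sizes called $C_s$ and $C_f$ there.

\subsection{Applying the covariance formula to indicators}

The first statistic records whether $\cS_+=\cS_1\cap\cS_2$ is reached before $\cS_-=\cS_2\setminus\cS_1$. The next statement contains the variance formulas in Corollary 1 of \cite{khw}.

\begin{corollary}\label{cor}
Lemma~\ref{covLemma} and Theorem~\ref{main} hold for the indicators $\one\{h_t(\cS_+)<h_t(\cS_-)\}$ and their average, with $a=n$ and $f=n+m$.
\end{corollary}
\begin{proof}
These are the collision indicators of the sets $\cS_+$ and $\cS_+\cup\cS_-$.
\end{proof}

\subsection{Applying the covariance formula to counts}

The second statistic takes $\cS_+=\cS_2$ and $\cS_-=\cS_1\setminus\cS_2$, and records the number $\theta_t$ of $z\in\cS_-$ with $h_t(\{z\})<h_t(\cS_+)$. One given element precedes $\cS_+$ with probability $\frac1{n+1}$, and two do so with probability $\frac2{(n+1)(n+2)}$. Hence a single count has variance
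\begin{align*}
V_{\mathrm{ind}}=\frac{nm(n+m+1)}{(n+1)^2(n+2)}.
\end{align*}
Symmetry reduces the covariance of two counts to the extreme cases $m=1$ and $m=D-n$.

\begin{lemma}\label{countLemma}
Suppose $N=D-n\ge2$. Let $\gamma$ be the covariance in Lemma~\ref{covLemma} for $a=1$ and $f=n+1$, and let $H=\Cov(h_s(\cS_+),h_t(\cS_+))$. Then
\begin{align*}
\Cov(\theta_s,\theta_t)=\frac{m(N-m)}{N-1}\,\gamma+\frac{m(m-1)}{N(N-1)}\,H.
\end{align*}
\end{lemma}

\begin{theorem}[Theorem 4 in \cite{khw}, rearranged]\label{countThm}
We have
\begin{align*}
\Var\left(\sum_{t=1}^K\frac{\theta_t}K\right)=\frac{V_{\mathrm{ind}}}K\big[1-(K-1-\lambda)\kappa_1-\lambda\kappa_2\big]+O(D^{-2})
\end{align*}
in each of the following regimes. If $n$ and $m$ are fixed as $D\to\infty$, take
\begin{align*}
\kappa_1=\frac{(n+2)(n+m)}{(2n+1)(n+m+1)(D-1)},\qquad
\kappa_2=\frac{(n+1)(n+2)(2n+m)}{2n(2n+1)(n+m+1)(D-1)}.
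\end{align*}
If $n/D$ and $m/D$ are bounded away from zero, take
\begin{align*}
\kappa_1=\frac1{2D-n},\qquad \kappa_2=\frac1{2D-n}-\frac{mD}{(n+m)(2D-n)^2}.
\end{align*}
\end{theorem}

We prove both statements in Appendix~\ref{appB}.

\section{Discussion and Conclusion}\label{sec4}

Lemma~\ref{covLemma} explains why circulant shifts reduce the variance. Two shifts sample the union independently unless they tie, and a tie prevents them from sampling the same element twice. Ties have positive probability for $f\ge2$, and this probability does not involve $a$. So for $K>1$ and $0<J<1$, CMinHash has strictly smaller variance than MinHash, by a factor independent of $a$, as stated in \cite{lili,khw}.

The proof of Lemma~\ref{tieLemma} also explains why two regimes appeared. A tie forces the two translates of $U$ to share $e$ positions, and about $f^2/D$ more are shared by chance. The sparse formula keeps only the forced overlap, and the dense formula keeps only the chance overlap. Keeping both removes the need to separate the regimes.

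{\bf Limitations:} Formula \eqref{uniform} is not exact in general, and the order of the remainder in Lemma~\ref{tieLemma} cannot be improved. When $f=D$ is odd, ties are certain, and that remainder equals $1/((D-1)(2D-1))$. For counts, we treat only the two regimes of \cite{khw}.

\appendix

\section{Appendix: Proofs for CMinHash}\label{appA}

\subsection{Proof of Lemma~\ref{covLemma}}\label{appA1}

\begin{proof}
Let $I=\sigma(\cS_1\cap\cS_2)$, so that $\one_t=\one\{w_t\in I\}$. The pair $(U,\pi)$ determines every $h_t$ and $w_t$. Given this pair, $I$ is a uniform $a$-subset of $U$. In particular, $\E(\one_t\mid U,\pi)=J$ for every $t$.

{\bf Case One: A tie.} Here $\pi(w_s-s)=\pi(w_t-t)$, so $w_t=w_s+\Delta\ne w_s$. Hence
\begin{align*}
\E(\one_s\one_t\mid U,\pi)=\frac{a(a-1)}{f(f-1)}=J^2-\frac{J(1-J)}{f-1}.
\end{align*}

{\bf Case Two: No tie.} Condition on $\sigma$ and on the values of $\pi$ outside $U-t$. This determines $h_t=\min\pi(U-t)$ and the positions of all smaller values of $\pi$. It therefore determines whether $h_s<h_t$, and if so, it determines $\one_s$. The values on $U-t$ are still in uniformly random order, so $w_t$ is uniform on $U$. Thus
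\begin{align*}
\E\big(\one_s\one_t\,\one\{h_s<h_t\}\big)=J\,\E\big(\one_s\,\one\{h_s<h_t\}\big)=J^2\,\PP(h_s<h_t),
\end{align*}
where the last step uses $\E(\one_s\mid U,\pi)=J$. The same holds with $s$ and $t$ exchanged.

Adding the cases and subtracting $J^2$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{tieLemma}}\label{appA2}

\begin{proof}
We may assume $D\ge4$. For $i\in\Omega$, let $Y_i$ indicate that the pair $\{i,i+\Delta\}$ lies in $U$. The sets $U-s$ and $U-t$ have an intersection of size $X=\sum_iY_i$ and a union of size $M=2f-X\ge f$. Theorem~\ref{broder} and the rotation invariance of the law of $U$ give
\begin{align}
\PP(h_s=h_t)=\E\left(\frac XM\right)=D\,\E\left(\frac{Y_0}M\right)=\frac{f(f-1)}{D-1}\,\E^*\left(\frac1M\right), \label{sizebias}
\end{align}
where a star denotes conditioning on $0,\Delta\in U$. Under this conditioning, the other $f-2$ elements of $U$ are sampled without replacement from the other $D-2$ positions.

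Put $\rho=f/D$. Exactly $e$ indices $i$ have $\{i,i+\Delta\}=\{0,\Delta\}$. Let $Z=X-e$ be the sum of the other $Y_i$. At most two of their pairs meet $\{0,\Delta\}$, and these terms have mean $\frac{f-2}{D-2}\le\rho$. The remaining $D-O(1)$ terms have mean $\frac{(f-2)(f-3)}{(D-2)(D-3)}=\rho^2+O(\rho/D)$. Hence
\begin{align}
\E^*(Z)=f\rho+O(\rho). \label{meanZ}
\end{align}
Indicators of disjoint pairs have covariance at most zero, since the successive inclusion probabilities $\frac{f-j}{D-j}$ do not increase with $j$. The pair indexed by $i$ meets only those indexed by $i$ and $i\pm\Delta$, and each such covariance is at most $\E^*(Y_i)$. Therefore $\Var^*(Z)\le3\,\E^*(Z)=O(f\rho)$.

Let $b=(2f-e)(1-\rho/2)\ge f/2$. Then $b-M=Z-f\rho+e\rho/2$ has conditional mean $O(\rho)$ and conditional second moment $O(f\rho)$. The identity
\begin{align*}
\frac1M=\frac1b+\frac{b-M}{b^2}+\frac{(b-M)^2}{b^2M}
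\end{align*}
now gives $\E^*(1/M)=1/b+O(\rho/f^2)$. By \eqref{sizebias} and $f/b\le2$,
\[
\frac{\PP(h_s=h_t)}{f-1}=\frac f{Db}+O(D^{-2})=\frac{2f}{(2f-e)(2D-f)}+O(D^{-2}). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{appA3}

\begin{proof}
The variance is the average of $\Cov(\one_s,\one_t)$ over all $K^2$ ordered pairs $(s,t)$. The $K$ diagonal terms equal $J(1-J)$. Of the others, $K\lambda$ have $|t-s|=D/2$, and $K(K-1-\lambda)$ do not. So Lemmas~\ref{covLemma} and~\ref{tieLemma} give \eqref{uniform}.

Since $K-1\le2A\le(K-1)f/(f-1)$, we have $A/K\le1$ and $2A/K=(K-1)/K+O(1/f)$. The first fact and $\frac2{2D-f}=\frac1{D-1}+O(f/D^2)$ give \eqref{sparse}. The second fact and $\frac1{2D-f}=\frac1{2D-f-1}+O(D^{-2})$ give \eqref{dense}.
\end{proof}

\section{Appendix: Proofs for The Minner Count Estimator}\label{appB}

\subsection{Proof of Lemma~\ref{countLemma}}

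\begin{proof}
For $z\notin\cS_+$, put $I_t(z)=\one\{h_t(\{z\})<h_t(\cS_+)\}$. By Corollary~\ref{cor}, $\Cov(I_s(z),I_t(z))=\gamma$. Since $\sigma$ is uniform, $\Cov(I_s(z),I_t(z'))$ has the same value $\gamma'$ for all $z\ne z'$. The sum of $I_t(z)$ over $\cS_-$ is $\theta_t$, and its sum over all $z\notin\cS_+$ is $h_t(\cS_+)-1$. Hence
\begin{align*}
\Cov(\theta_s,\theta_t)=m\gamma+m(m-1)\gamma',\qquad H=N\gamma+N(N-1)\gamma'.
\end{align*}
Eliminating $\gamma'$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{countThm}}

\begin{proof}
By the count of pairs in Appendix~\ref{appA3}, it suffices to show that $\Cov(\theta_s,\theta_t)=-V_{\mathrm{ind}}\kappa_e+O(D^{-2})$. Lemmas~\ref{covLemma} and~\ref{tieLemma} give
\begin{align}
\gamma=-\frac n{(n+1)^2}\left[\frac{2(n+1)}{(2n+2-e)(2D-n-1)}+O(D^{-2})\right], \label{gamma}
\end{align}
so only $H$ remains. From now on $U=\sigma(\cS_+)$, and $h_t,X,M,\rho$ refer to this set, with $n$ in place of $f$.

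{\bf Case One: $n$ and $m$ are fixed.} Fix $U$, and realize $\pi$ as the ranks of $D$ independent uniform variables on $[0,1]$. Their order statistics $T_1<\cdots<T_D$ are independent of $\pi$, and satisfy $\E(T_iT_j)=\frac{ij+\min\{i,j\}}{(D+1)(D+2)}$. The variables $T_{h_s}$ and $T_{h_t}$ are the minima over two $n$-sets whose union has size $M$. Integrating their joint tail gives
\begin{align*}
\frac{\E_\pi(h_sh_t+\min\{h_s,h_t\})}{(D+1)(D+2)}=2\int_0^1\!\!\int_x^1(1-x)^{M-n}(1-y)^n\,dy\,dx=\frac2{(n+1)(M+2)}.
\end{align*}
Now $\E_\pi(h_t)=\frac{D+1}{n+1}$, $\E_\pi(\min\{h_s,h_t\})=\frac{D+1}{M+1}$, and $2(n+1)=M+2+X$. Averaging over $U$ gives
\begin{align*}
\frac H{D+1}=\frac{D+2}{(n+1)^2}\,\E\left(\frac X{M+2}\right)+\frac1{(n+1)^2}-\E\left(\frac1{M+1}\right).
\end{align*}
Since $\E(X)=O(1/D)$, the last expectation is $\frac1{2n+1}+O(1/D)$. For $n\ge2$, \eqref{meanZ} gives $\PP^*(X\ne e)=O(1/D)$. Conditioning as in \eqref{sizebias}, the first expectation is then $\frac{n(n-1)}{(2n+2-e)D}+O(D^{-2})$. This also holds for $n=1$, where $X=0$. Therefore
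\begin{align*}
H=-\frac{nD}{(n+1)^2}\left(\frac n{2n+1}-\frac{n-1}{2n+2-e}\right)+O(1),
\end{align*}
and Lemma~\ref{countLemma} with \eqref{gamma} yields
\begin{align*}
\Cov(\theta_s,\theta_t)=-\frac{nm}{(n+1)^2D}\left[\frac{n+1}{2n+2-e}+(m-1)\left(\frac n{2n+1}-\frac{n-1}{2n+2-e}\right)\right]+O(D^{-2}).
\end{align*}
The bracket is $\frac{n+m}{2n+1}$ for $e=1$ and $\frac{(n+1)(2n+m)}{2n(2n+1)}$ for $e=2$, as required.

{\bf Case Two: $n/D$ and $m/D$ are bounded away from zero.} Then so are $\rho$ and $q=1-\rho=N/D$. Put $r=\rho/q$, so that $q^{-1}=1+r$. Let $g(x)\le q^x$ be the probability that $U$ misses a given set of size $x$. For $0\le i,j\le D$, put $k=\min\{i,j\}$ and $l=\max\{i,j\}$. Let $R$ be the number of positions common to the first $i$ draws of shift $s$ and the first $j$ draws of shift $t$. Writing $h_s$ and $h_t$ as sums of tail indicators gives
\begin{align}
H=\sum_{i,j=0}^D\big[\E_\pi\,g(i+j-R)-g(i)g(j)\big]. \label{Hsum}
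\end{align}
Each term has absolute value at most $q^l$, so the terms with $l>D^{1/3}$ contribute $O(D^{-2})$. For the others we use, for $x\le2D^{1/3}$,
\begin{align}
g(x)=\prod_{y=0}^{x-1}\frac{N-y}{D-y}=q^x\left(1-\frac rD\binom x2+O\left(\frac{x^4}{D^2}\right)\right). \label{gexp}
\end{align}

The variable $R$ counts the pairs $(x,y)$ with $1\le x\le i$, $1\le y\le j$ and $\pi^{-1}(x)-\pi^{-1}(y)=\Delta$. Each of the $ij-k$ events with $x\ne y$ has probability $1/(D-1)$. The events for $(x,y)$ and $(y,x)$ coincide if $e=2$, and are disjoint if $e=1$. Any other two events hold together with probability $O(D^{-2})$, because the second involves a new index. Hence
\begin{align*}
\E(R)=\frac{ij-k}{D-1},\qquad
\E\binom R2=\frac{e-1}{D-1}\binom k2+O\left(\frac{l^4}{D^2}\right),\qquad
\PP(R\ge3)=O\left(\frac{l^4}{D^2}\right).
\end{align*}
By \eqref{gexp}, $g(i+j-R)-g(i+j)$ equals $q^{i+j}\big(rR+r^2\binom R2\big)$, with error $O(Rl^2q^l/D)$ if $R\le2$ and error $O(l^2q^l)$ otherwise. Also $g(i+j)-g(i)g(j)=-q^{i+j}rij/D+O(l^4q^l/D^2)$. The term in \eqref{Hsum} is therefore
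\begin{align*}
\frac{q^{i+j}}D\left(-rk+(e-1)r^2\binom k2\right)+O\left(\frac{l^6q^l}{D^2}\right).
\end{align*}
The errors sum to $O(D^{-2})$, and extending the main terms to all $i,j\ge0$ costs $O(D^{-2})$. From $\sum_{i,j\ge x}q^{i+j}=q^{2x}/\rho^2$ we get
\begin{align*}
\sum_{i,j\ge0}kq^{i+j}=\frac{q^2}{\rho^2(1-q^2)},\qquad
\sum_{i,j\ge0}\binom k2q^{i+j}=\frac{q^4}{\rho^2(1-q^2)^2}.
\end{align*}
As $1-q^2=n(2D-n)/D^2$, it follows that
\begin{align*}
H=-\frac{ND}{n^2(2D-n)}+\frac{(e-1)N^2D}{n^2(2D-n)^2}+O(D^{-2}).
\end{align*}
By \eqref{gamma}, $\gamma=-\frac1{n(2D-n)}+O(D^{-3})$. Lemma~\ref{countLemma} and $n(N-m)+mD=N(n+m)$ now give
\begin{align*}
\Cov(\theta_s,\theta_t)=-\frac{m(n+m)}{n^2(2D-n)}+\frac{(e-1)m^2D}{n^2(2D-n)^2}+O(D^{-2}).
\end{align*}
Since $V_{\mathrm{ind}}=m(n+m)/n^2+O(1/D)$, this is $-V_{\mathrm{ind}}\kappa_e+O(D^{-2})$.
\end{proof}

\end{document}
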